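# Momentum and Neuron Condensation: Global Convergence of Exact ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks with weight decay have sparse global minimizers. Existing proofs that training finds them assume smoothness or convergence, or inject noise. We show that momentum makes all three unnecessary. Consider the heavy-ball flow with Gaussian initial weights and velocities, of any positive scales. For every finite data set, convex analytic loss, weight decay and friction, a network of width $m$ converges to an exact global minimizer with probability at least $1-Ce^{-cm}$. The proof has three steps. First, the length of the trajectory is bounded independently of the width, although the force is discontinuous. Second, inertia keeps neurons available in every direction at every finite time. Third, these neurons grow exponentially whenever the network lingers at a suboptimal state. For scalar outputs, the surviving neurons condense onto a finite set of directions that does not depend on the initialization or the width. The argument also applies to Transformers with ReLU feedforward blocks: training converges, and in the wide limit the last block realizes its input-output map with minimal norm.

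## 1 Introduction

Condensation is the tendency of the neurons of a wide network to gather along a few directions. Xu, Lin, Zhou and Xu (2026) study how weight decay produces it in univariate ReLU networks with a large initialization. They identify a residual correlation field whose extrema attract the neurons. They prove angular contraction provided that an attracting extremum stays deep, moves slowly and remains in one activation cell. They also point out two questions that this leaves open. Does gradient-based training reach the sparse minimizers of the regularized objective? Are the condensed directions those of the target?

The first question matters well beyond condensation. Much of the statistical theory of two-layer networks describes global minimizers of this objective (Bach, 2017; Wei et al., 2019), so it applies to a trained network only if training finds one.

The main approach to global convergence is due to Chizat and Bach (2018). If a very wide network approaches a suboptimal state, some direction is favorable, and neurons pointing that way grow and destroy the state. This argument needs the training to settle, and it needs some neurons to still point in the favorable direction.

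For ReLU on a finite sample, the second requirement is a real obstacle. The gradient flow of the kink $-|z|$ empties the interval $(-t,t)$ by time $t$, whatever the initial density. In the same way, a ReLU kink can empty an open set of directions, however many neurons there are.

Momentum removes this obstacle. In a second-order equation, the rate of change of phase-space volume depends on the friction alone, and a discontinuity of the force does not affect it.

**Main contributions.** We prove that the heavy-ball flow with weight decay trains a sufficiently wide two-layer ReLU network to an exact global minimizer (Theorem 5). There is no assumption on the data or on the trajectory, the activation is not smoothed, and the only randomness is the initial state. Squared loss and multiclass cross-entropy are both covered. This identifies the condensation directions and gives a criterion for them to approach those of the target, which we verify for the main example of Xu et al. (Corollary 6). We also prove that the nonsmooth heavy-ball flow converges for every network built from analytic operations and ReLU blocks, with a path length bounded independently of the block width (Theorem 2). For such deep networks we obtain optimality of the last block (Corollary 7).

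## 2 Related Work

**Global convergence of wide networks.** Chizat and Bach (2018) show that the mean-field gradient flow can converge only to a global minimizer, under differentiability and a Sard-type condition. Wojtowytsch (2020) treats ReLU for regular population distributions, conditionally on convergence of the potential. Petit, Poon and Peyré (2026) cover further nonlinearities and also assume that a limit exists. Chizat (2022) obtains global convergence for smooth features when directions are trained much more slowly than amplitudes. Wei et al. (2019) obtain it by continually adding random neurons. For momentum, Krichene, Caluya and Halder (2020) use Langevin noise, while Wu, Kungurtsev and Mondelli (2023) use smooth activations and a convergence hypothesis.

**Weight decay in ReLU networks.** Pilanci and Ergen (2020) rewrite the training problem as a convex program, whose optimality conditions are the ones we use. Width alone need not make training succeed. Boursier and Flammarion (2025) and Boursier et al. (2025) exhibit failures from small initialization, without and with weight decay. Convergence of the first-order flow to a stationary point follows from the nonsmooth Łojasiewicz inequality (Bolte, Daniilidis and Lewis, 2007); see also Kim (2027).

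**Second-order dynamics and borrowed ideas.** The heavy-ball flow (Polyak, 1964) converges for analytic and for smooth tame objectives (Haraux and Jendoubi, 1998; Bégout, Bolte and Jendoubi, 2015). Those proofs differentiate the gradient, which is not possible here. We use the Lagrangian form of backpropagation (LeCun, 1988) and treat multipliers as variables in the Łojasiewicz inequality, as Li, Mordukhovich and Pham (2015) do for maxima of polynomials. The good behavior of second-order flows under discontinuous forces is known in kinetic theory (Bouchut, 2001). Random initial velocities appear in the saddle-avoidance result of O'Neill and Wright (2019). Our growth estimate is a negative-energy argument in the spirit of Levine (1974).

## 3 Preliminaries

### 3.1 Basic notation

We write $|\cdot|$ for the Euclidean norm and $\sigma(z)=\max(z,0)$. The set $\partial\sigma(z)$ is $\{\mathbf 1_{z>0}\}$ for $z\ne0$ and $[0,1]$ for $z=0$. Constants $C,c>0$ may change from line to line and **never depend on the width** $m$. An event holds *with overwhelming probability* if its probability is at least $1-Ce^{-cm}$, where $C,c$ may depend on everything fixed in the statement.

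### 3.2 Network and training objective

A *ReLU block* with neurons $\theta_j=(a_j,w_j)\in\mathbb R^p\times\mathbb R^d$ is the map
$$f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x).$$
Biases are included by appending a constant coordinate to $x$. Given arbitrary inputs $x_1,\dots,x_n$ and $\lambda>0$, the **two-layer objective** is
$$\Phi(\theta)=\mathcal L\big(f_\theta(x_1),\dots,f_\theta(x_n)\big)+\frac\lambda2|\theta|^2,\tag{1}$$
where $\mathcal L\ge0$ is convex and real analytic. Let $\Phi^*$ be the infimum of (1) over networks of all finite widths.

Most of our analysis holds for **deep networks** with $L$ blocks $\theta^1,\dots,\theta^L$ and further parameters $\xi$, whose dimension does not depend on $m$. Block $\ell$ has $n$ inputs and $n$ outputs,
$$(h^\ell_i)_{i\le n}=H^\ell(\xi,o^1,\dots,o^{\ell-1}),\qquad o_i^\ell=f_{\theta^\ell}(h_i^\ell).$$
With $\Theta=(\xi,\theta^1,\dots,\theta^L)$, the objective is
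$$\Phi(\Theta)=\mathcal L(\xi,o^1,\dots,o^L)+\frac\lambda2|\Theta|^2.\tag{2}$$
Here $H^\ell$ and $\mathcal L\ge0$ are real analytic everywhere, and no convexity is assumed. This includes residual networks and Transformers, with $i$ ranging over samples and token positions. Indeed, softmax attention and layer normalization with a positive stabilizing constant are analytic. Objective (1) is the case $L=1$ without $\xi$.

### 3.3 Momentum dynamics

Let $\partial\Phi(\Theta)$ be the convex hull of the gradients returned by backpropagation when each vanishing preactivation is assigned derivative $0$ or $1$ (see Bolte and Pauwels, 2021). For a friction $\gamma>0$, the heavy-ball flow is
$$\ddot\Theta+\gamma\dot\Theta\in-\partial\Phi(\Theta).\tag{3}$$
A *solution* has locally Lipschitz velocity and satisfies (3) for almost every $t$. Our statements hold for all solutions, so uniqueness is not needed. After rescaling time, the left side becomes $\gamma^{-2}\ddot\Theta+\dot\Theta$. Large friction therefore means gradient flow with a small inertia.

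**Random initialization.** Fix any $\rho,\rho'>0$. In every block, the initial weights are independent $N(0,\rho^2/m)$ variables, and the initial velocities are independent $N(0,\rho'^2/m)$ variables, independent of the weights. The initial position and velocity of $\xi$ are fixed. The initial tangent kernel of (1) has order $\rho^2$, so it may be as large as desired compared with $\lambda$. The scale $\rho'$ may be arbitrarily small.

For the last block we drop the superscript $L$ and write $g_i=\nabla_{o_i^L}\mathcal L$.

**Proposition 1 (Momentum dynamics).** *Solutions of (3) exist for all $t\ge0$. The energy $\mathcal E=\Phi(\Theta)+\frac12|\dot\Theta|^2$ satisfies*
$$\dot{\mathcal E}=-\gamma|\dot\Theta|^2.\tag{4}$$
*If $\mathcal E(0)\le E$, then $\Theta,\dot\Theta,\ddot\Theta,g$ and all $h^\ell,o^\ell$ are bounded by a constant $C=C(E)$, and*
$$|\dot g|+|\dot h^\ell|+|\dot o^\ell|\le C|\dot\Theta|.\tag{5}$$
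*Every neuron $(a,w)$ of the last block satisfies, for some measurable $\chi_i\in\partial\sigma(w\cdot h_i)$,*
$$\ddot a+\gamma\dot a+\lambda a=-\sum_i g_i\,\sigma(w\cdot h_i),\qquad \ddot w+\gamma\dot w+\lambda w=-\sum_i\chi_i\,(g_i\cdot a)\,h_i.\tag{6}$$
*Under random initialization, there is a constant $E$ such that $\mathcal E(0)\le E$ with overwhelming probability.*

The proof is given in Appendix A.

### 3.4 Residual correlation field and condensation

Following Xu et al. (2026), up to normalization, define the *residual correlation field* and its strength by
$$q_t(w)=\sum_i g_i(t)\,\sigma(w\cdot h_i(t)),\qquad \nu(t)=\max_{|w|=1}|q_t(w)|.$$
Equation (6) describes damped motion of a neuron $\vartheta=(a,w)$ in the potential
$$V_t(\vartheta)=a\cdot q_t(w)+\frac\lambda2|\vartheta|^2.$$
This potential is positively homogeneous of degree two, and
$$\min_{|\vartheta|=1}V_t(\vartheta)=\frac{\lambda-\nu(t)}2,\qquad \sum_jV_t(\theta_j)=\langle g,o\rangle+\frac\lambda2|\theta|^2.\tag{7}$$
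A favorable direction thus exists exactly when $\nu(t)>\lambda$.

We say that the network *condenses onto* a finite set $\mathcal D$ of unit vectors if, for every $j$, either $\theta_j(t)\to0$ or $w_j(t)/|w_j(t)|$ converges to a point of $\mathcal D$.

### 3.5 Three-step overview

1. **Step I: Finite length.** The path length is bounded independently of $m$. Among a bounded number of consecutive time intervals, however long, there is one on which the network barely moves.
2. **Step II: No direction is lost.** At the start of that interval, a positive fraction of the neurons lies near any prescribed direction and velocity.
3. **Step III: Optimality and condensation.** If a favorable direction existed, these neurons would grow exponentially throughout the interval, contradicting the energy bound.

## 4 Main results

Theorems 2–4 hold for the deep objective (2). We then specialize to two layers.

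### 4.1 Step I: Finite length at every width

**Theorem 2 (Convergence).** *For every $E>0$ there are $K<\infty$ and a finite set $\mathcal C\subset\mathbb R$, both independent of $m$, such that every solution with $\mathcal E(0)\le E$ satisfies*
$$\int_0^\infty|\dot\Theta(t)|\,dt\le K.$$
*Moreover, $\dot\Theta(t)\to0$ and $\Theta(t)\to\Theta_\infty$, with $0\in\partial\Phi(\Theta_\infty)$ and $\Phi(\Theta_\infty)\in\mathcal C$.*

The proof is given in Appendix B. A neuron may oscillate across a kink forever, so the force need not tend to zero. We average the force over a short window and interpret the averaged gates as Lagrange multipliers. The resulting Lagrangian is quadratic in each neuron. It therefore depends on the neurons only through a fixed number of Gram matrices of fixed size, which removes the width.

### 4.2 Step II: No direction is lost

**Theorem 3 (Persistence of directions).** *For all $T,\eta>0$ there is $r>0$ such that the following holds with overwhelming probability. For every solution and every unit vector $\zeta\in\mathbb R^{2(p+d)}$, at least $rm$ neurons of the last block satisfy*
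$$\big|\sqrt m\,\big(\theta_j(T),\dot\theta_j(T)\big)-\zeta\big|<\eta.$$

The proof is given in Appendix C. This is the step for which momentum is essential. Running a neuron backward from $\zeta$ expands phase-space volume, so a typical backward path spends little time near the kinks. Such a path is stable, and all neurons initialized near its starting point follow it. The argument is uniform over the possible histories of the field, so it does not require the neurons to be independent of that field.

### 4.3 Step III: Global optimality and neuron condensation

**Theorem 4 (Slow motion implies optimality).** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For every $T>0$ there is $T'\ge T+1$ such that, with overwhelming probability, every solution with $\int_T^{T'}|\dot\Theta|\,dt\le\delta$ satisfies*
$$\nu(T)\le\lambda+\varepsilon,\qquad \Big|\langle g(T),o(T)\rangle+\frac\lambda2|\theta(T)|^2\Big|\le\varepsilon,\qquad |\dot\Theta(T)|\le\varepsilon.\tag{8}$$

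The proof is given in Appendix D.1. Since $\delta$ does not depend on $T$, Theorem 2 supplies an interval to which Theorem 4 applies. For two layers, (8) bounds the gap to $\Phi^*$, and the finiteness of $\mathcal C$ then forces the limiting gap to vanish. This gives our main result.

**Theorem 5 (Global convergence).** *Consider the two-layer objective (1), with arbitrary data and arbitrary $\lambda,\gamma,\rho,\rho'>0$. There are $C,c>0$ such that, for every width $m$, with probability at least $1-Ce^{-cm}$, every solution of (3) converges to a point $\theta_\infty$ with*
$$\Phi(\theta_\infty)=\Phi^*.$$

The proof is given in Appendix D.2. The theorem reduces questions about condensation directions to questions about a convex problem. Let $N_X$ be the number of cells into which the hyperplanes $x_i^\perp$, $x_i\neq0$, cut $\mathbb R^d$. For univariate inputs with a bias, $N_X\le2n$.

**Corollary 6 (Condensation directions).** *Let $p=1$ in Theorem 5, and work on its event.*

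*(a) All global minimizers have the same field $q_*$. The network condenses onto*
$$\mathcal D=\{u:\ |u|=1,\ |q_*(u)|=\lambda\}.$$
*This set depends only on the data, the loss and $\lambda$, and has at most $2N_X$ points.*

*(b) Let $\mathcal L(o)=|o-y|^2/n$, with labels generated by $f_\star(x)=\sum_k c_k\sigma(u_k\cdot x)$, where $|u_k|=1$ and $c_k\ne0$. Suppose that some $Q(u)=\sum_i\pi_i\sigma(u\cdot x_i)$ satisfies $Q(u_k)=\operatorname{sgn}c_k$, and $|Q|<1$ elsewhere on the unit sphere. Then the limiting neurons satisfy*
$$\sum_{j:\,w_j\ne0}|a_j||w_j|\,\Big(1-\big|Q(w_j/|w_j|)\big|\Big)\le\frac{n|\pi|^2}4\,\lambda.$$
*In particular, their total amplitude outside any fixed neighborhood of the target directions is $O(\lambda)$. The hypothesis holds for the four-point example of Xu et al. (2026).*

The proof is given in Appendix D.3. For deep networks, the same conditions describe the last block.

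**Corollary 7 (Last block of a deep network).** *For objective (2), choose a solution from random initialization for each width $m$. Almost surely, every sequence of widths tending to infinity has a subsequence along which $(h(t),o(t),|\theta(t)|^2)$ converges locally uniformly in $t$. Each such limit converges, as $t\to\infty$, to some $(h^\infty,o^\infty,M^\infty)$. No ReLU block, of any width, maps $h_i^\infty$ to $o_i^\infty$ for all $i$ with squared norm below $M^\infty$.*

The proof is given in Appendix D.4.

## 5 Discussion

Theorem 5 transfers any guarantee for global minimizers of (1) to a deterministic training flow at sufficiently large width. It also applies to Polyak's iteration
$$\theta^{k+1}=\theta^k+(1-\gamma s)(\theta^k-\theta^{k-1})-s^2G^k,\qquad G^k\in\partial\Phi(\theta^k),$$
started from $\theta^0=\theta(0)$ and $\theta^0-\theta^{-1}=s\dot\theta(0)$. As $s\to0$, the interpolated iterates converge along subsequences to solutions of (3), uniformly on bounded time intervals (Aubin and Cellina, 1984). On the event of the theorem it follows that $\inf_k\Phi(\theta^k)\to\Phi^*$.

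The results have three limitations.

- **The required width is not explicit.** The constants come from compactness and from the Łojasiewicz inequality, and may be enormous. A diagonal argument allows $\rho$ to grow slowly with $m$, but we do not cover the polynomial growth used by Xu et al.
- **Inertia and a random initial velocity are both used.** Each may be arbitrarily small, but we claim no global convergence for gradient flow or for $\rho'=0$.
- **For deep networks, optimality is partial.** It concerns the last block, with the width sent to infinity before the time. We do not claim that a deep network reaches a global minimizer.

## 6 Conclusion

With momentum, weight decay brings a sufficiently wide two-layer ReLU network to a global minimizer on every finite data set. Friction and analyticity bound the length of the trajectory, inertia keeps all directions populated, and homogeneity amplifies any direction that would improve the objective. The directions onto which the neurons condense are therefore fixed by the training problem itself.

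## Appendix A. Momentum dynamics

In Appendices A and B, the symbols $h,o,g,H$ collect all blocks. Identities indexed by $i,j$ hold within each block. Write $z_{ji}=w_j\cdot h_i$.

### A.1 Backpropagation multipliers

Suppose $|\Theta|\le R$. By C-S (Cauchy–Schwarz), $|o_i|\le\frac12|\theta|^2|h_i|$, and $o_i$ is Lipschitz in $(\theta,h_i)$ on bounded sets, uniformly in $m$. By induction over the blocks, $h$ and $o$ are bounded and Lipschitz in $\Theta$, with constants depending on $R$ but not on $m$.

Choose gates $\chi_{ji}\in\{0,1\}\cap\partial\sigma(z_{ji})$. Starting from the last block, backpropagation computes $\mu_{ji}=\chi_{ji}\,g_i\cdot a_j$ together with
$$g=\nabla_o\big(\mathcal L+\langle b,H\rangle\big),\qquad b_i=\sum_j\mu_{ji}w_j,\tag{9}$$
where $b$ is held fixed in the differentiation. It returns the vector $G$ with components
$$G_\xi=\nabla_\xi\big(\mathcal L+\langle b,H\rangle\big)+\lambda\xi,\quad G_{a_j}=\sum_ig_i\sigma(z_{ji})+\lambda a_j,\quad G_{w_j}=\sum_i\mu_{ji}h_i+\lambda w_j.\tag{10}$$
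Backward induction gives
$$|g|+|b|\le C,\qquad |\mu_{ji}|\le C|a_j|,\qquad \mu_{ji}=\mathbf 1_{z_{ji}>0}\,g_i\cdot a_j\ \text{ whenever }z_{ji}\ne0.\tag{11}$$

Conditions (9)–(11) are preserved by convex combinations. Hence every $G\in\partial\Phi(\Theta)$ has multipliers $(g,b,\mu)$ satisfying them, and $|G|\le C$. Along a solution we choose the multipliers measurably, by taking the admissible convex weights of least norm.

### A.2 Proof of Proposition 1

The map $\partial\Phi$ is upper semicontinuous with nonempty compact convex values. Solutions therefore exist and extend for as long as they stay bounded (Aubin and Cellina, 1984).

For almost every $t$, all preactivations are differentiable, and $\dot z_{ji}=0$ wherever $z_{ji}=0$. Thus $\frac d{dt}\sigma(z_{ji})=\chi_{ji}\dot z_{ji}$ for every admissible gate. It follows that $\frac d{dt}\Phi=\langle G,\dot\Theta\rangle$ for every $G\in\partial\Phi(\Theta)$, which proves (4).

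Since $\mathcal L\ge0$, we have $\lambda|\Theta|^2+|\dot\Theta|^2\le2E$. Section A.1 now gives global existence and the stated bounds.

For the last block, $g^L=\nabla_{o^L}\mathcal L$ does not depend on the gates. It is Lipschitz in $\Theta$, which completes (5). Averaging the gates gives (6).

Finally, a chi-square tail bound shows that $|\Theta(0)|+|\dot\Theta(0)|\le C$ with overwhelming probability. On this event $\mathcal E(0)$ is bounded independently of $m$. ∎

## Appendix B. Finite length

### B.1 A Łojasiewicz inequality for the Lagrangian

Assign to each neuron $j$ two disjoint sets $S_j,Z_j\subset\{1,\dots,n\}$. Regard the *primal* variables $(\Theta,h,o)$ and the *dual* variables $(g,b,\mu)$ as independent, and define
$$\begin{aligned}\Lambda={}&\mathcal L(\xi,o)+\langle b,H(\xi,o)-h\rangle-\langle g,o\rangle+\frac\lambda2|\Theta|^2\\&+\sum_{\text{blocks}}\sum_j\Big[\sum_{i\in S_j}(g_i\cdot a_j)(w_j\cdot h_i)+\sum_{i\in Z_j}\mu_{ji}\,(w_j\cdot h_i)\Big].\end{aligned}\tag{12}$$
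This function is affine in the dual variables. By Cauchy–Schwarz, its gradient is Lipschitz on bounded sets, uniformly in $m$ and in the assignment.

**Lemma 8.** *For every $R$ there are a finite set $\mathcal C$ and constants $C<\infty$, $\alpha\in(0,1]$ such that, for every width and every assignment,*
$$\operatorname{dist}(\Lambda(X),\mathcal C)\le C|\nabla\Lambda(X)|^{1+\alpha}\qquad\text{whenever }|X|\le R.$$

*Proof.* Call the triple (block, $S_j$, $Z_j$) the type of neuron $j$. There are $L3^n$ types. For each type, let $Y$ be the matrix whose rows are the vectors $(a_j,w_j,(\mu_{ji})_i)$ of its neurons. Their contribution to (12), including weight decay, is $\operatorname{tr}(MY^\top Y)$. Here $M$ is a symmetric matrix of size $p+d+n$, determined by the type and polynomial in $(g,h)$.

The gradient with respect to $Y$ has squared norm $4\operatorname{tr}(M^2Y^\top Y)$. All other derivatives involve $Y$ only through $Y^\top Y$. Replacing $Y$ by the square matrix $(Y^\top Y)^{1/2}$ therefore preserves $\Lambda$, $|\nabla\Lambda|$ and $|X|$. An absent type is represented by the zero matrix. All widths and assignments thus reduce to one real analytic function $\Lambda_0$ on one Euclidean space.

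The inequality of Łojasiewicz (1963) states that every point $X_0$ has a neighborhood on which
$$|\Lambda_0-\Lambda_0(X_0)|\le C|\nabla\Lambda_0|^{1+\alpha}$$
for some $C$ and $\alpha\in(0,1]$. Cover the closed ball of radius $R$ by finitely many such neighborhoods. Let $\mathcal C$ be the set of values at their centers, and take the smallest exponent. ∎

### B.2 Averaging across the kinks

**Lemma 9.** *There are $\mathcal C,C,\alpha$ as above, depending on $E$ but not on $m$, with the following property. If $\mathcal E(0)\le E$, $0<\delta\le1$ and $\int_t^{t+1}|\dot\Theta|^2\le\delta^2$, then*
$$\operatorname{dist}(\mathcal E(t),\mathcal C)\le C\delta^{1+\alpha/4}.$$

*Proof.* **Choice of a window.** Let $0<\tau\le\frac12$. Since $\int_t^{t+1}|\dot\Theta|\le\delta$, averaging over $s\in[t,t+\frac12]$ gives an interval $I=[s,s+\tau]$ with
$$|\dot\Theta(s)|+|\dot\Theta(s+\tau)|+\frac1\tau\int_I|\dot\Theta|\le6\delta.\tag{13}$$
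A bar will denote the average over $I$. For $G=-\ddot\Theta-\gamma\dot\Theta$, inequality (13) gives $|\bar G|\le C\delta/\tau$. By (5), the primal variables vary by at most $C\tau\delta$ on $I$.

Let $S_j$ contain the indices $i$ for which $z_{ji}>0$ throughout $I$. Let $Z_j$ contain those for which $z_{ji}$ vanishes somewhere in $I$. We have $|\dot z_{ji}|\le C(|\dot w_j|+|w_j||\dot\Theta|)$, so Minkowski's inequality gives
$$\Big(\sum_j\sum_{i\in Z_j}\sup_I z_{ji}^2\Big)^{1/2}\le C\int_I|\dot\Theta|\le C\tau\delta.\tag{14}$$

**The gradient along the trajectory.** Evaluate $\nabla\Lambda$ at the primal variables and multipliers of almost any time in $I$. By (9)–(11),
$$\nabla_o\Lambda=0,\quad\nabla_h\Lambda=0,\quad\nabla_b\Lambda=0,\quad\nabla_\xi\Lambda=G_\xi,\quad\nabla_{w_j}\Lambda=G_{w_j}.$$
The remaining components are
$$\nabla_{a_j}\Lambda=G_{a_j}-\sum_{i\in Z_j}g_i\sigma(z_{ji}),\qquad \nabla_{g_i}\Lambda=-\sum_{j:\,i\in Z_j}a_j\sigma(z_{ji}),\qquad \partial_{\mu_{ji}}\Lambda=\mathbf 1_{i\in Z_j}z_{ji}.$$
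By (14), $\nabla\Lambda=(G,0)+O(\tau\delta)$ in Euclidean norm, where $G$ occupies the $\Theta$ coordinates.

**The averaged point.** Let $X$ consist of the primal variables at time $s$ and the averaged multipliers $(\bar g,\bar b,\bar\mu)$. By (11), $|X|\le R$ for a constant $R$ independent of $m,\tau,\delta$. Take $\mathcal C$ and $\alpha$ from Lemma 8 for this $R$.

Freezing the primal variables at time $s$ changes $\nabla\Lambda$ by $O(\tau\delta)$. Because $\nabla\Lambda$ is affine in the multipliers, averaging then yields
$$|\nabla\Lambda(X)|\le|\bar G|+C\tau\delta\le C\delta/\tau.$$
Also, by (12) and (14), with primal quantities evaluated at time $s$,
$$\Lambda(X)-\Phi(\Theta(s))=\sum_{\text{blocks}}\sum_j\sum_{i\in Z_j}\big[\bar\mu_{ji}z_{ji}-(\bar g_i\cdot a_j)\sigma(z_{ji})\big]=O(\tau\delta).$$
Finally, (4) and (13) give $\mathcal E(t)-\Phi(\Theta(s))=O(\delta^2)$. Lemma 8 now implies
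$$\operatorname{dist}(\mathcal E(t),\mathcal C)\le C\big(\delta^2+\tau\delta+(\delta/\tau)^{1+\alpha}\big).$$
Choose $\tau=\frac12\delta^{\alpha/4}$ and use $(1-\alpha/4)(1+\alpha)\ge1+\alpha/2$. ∎

### B.3 Proof of Theorem 2

For integers $k\ge0$, put
$$\delta_k^2=\int_k^{k+1}|\dot\Theta|^2=\frac{\mathcal E(k)-\mathcal E(k+1)}\gamma.$$
The path length is at most $\sum_k\delta_k$. The terms with $\delta_k>1$ contribute at most $E/\gamma$.

Fix $x=2^{-N}\le1$ and consider the indices with $x/2<\delta_k\le x$. By Lemma 9, their energies $\mathcal E(k)$ lie in $|\mathcal C|$ intervals of length $Cx^{1+\alpha/4}$. Any two of these energies differ by at least $\gamma x^2/4$. There are consequently at most $Cx^{\alpha/4-1}$ such indices, and they contribute at most $Cx^{\alpha/4}$. Summing over $N\ge0$ proves the length bound.

Thus $\Theta(t)$ converges. The velocity is Lipschitz and integrable, so it tends to zero. Lemma 9 gives $\Phi(\Theta_\infty)=\lim\mathcal E(t)\in\mathcal C$. Finally, $\int_k^{k+1}G\to0$, so upper semicontinuity and convexity of $\partial\Phi$ give $0\in\partial\Phi(\Theta_\infty)$. ∎

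## Appendix C. Persistence of directions

From here on, $g,h,o,\theta$ again refer to the last block, and we work on the event $\mathcal E(0)\le E$.

Fix $T>0$. By Proposition 1, the history $(g,h)$ on $[0,T]$ belongs to a deterministic set $\mathcal K$, consisting of all histories with a given bound and a given Lipschitz constant. This set is independent of $m$ and is compact in the uniform norm.

A *response* to a history is any solution $\vartheta=(a,w)$ of (6) on $[0,T]$. Its *state* is $(\vartheta,\dot\vartheta)$. Positive multiples of responses are responses.

We use the following **closure property**. If histories and initial states converge, then corresponding responses have a subsequence converging in $C^1$ to a response of the limiting history. Indeed, Gronwall's inequality bounds the paths and their first two derivatives. Along a subsequence, the paths converge in $C^1$ and the gates converge weak-\* to functions with values in $[0,1]$. Wherever a limiting preactivation is nonzero, the limiting gate is the correct indicator.

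The same argument applies if, along the sequence, $\sigma$ and $\chi_i$ are replaced by
$$\sigma_N(z)=N^{-1}\log(1+e^{Nz})\quad\text{and}\quad\sigma_N'(w\cdot h_i),\qquad N\to\infty.$$

### C.1 Paths that spend little time near the kinks

For a path $\vartheta=(a,w)$, define the occupation time
$$O_\vartheta(\epsilon)=\sum_i\int_0^T\mathbf 1\big\{|w(t)\cdot h_i(t)|<\epsilon|h_i(t)|\big\}\,dt.$$

**Lemma 10.** *For every history in $\mathcal K$ and every open ball $B$ of states, there is a response $\vartheta^*$ whose final state lies in $B$ and which satisfies*
$$\liminf_{k\to\infty}2^kO_{\vartheta^*}(2^{-k})<\infty.\tag{15}$$

*Proof.* Consider the smoothed system with activation $\sigma_N$. Its vector field on states has the form $(\dot\vartheta,\,-\gamma\dot\vartheta+F_N(t,\vartheta))$. It is smooth in the state and has linear growth uniformly in $N$. Its divergence is $-\gamma(p+d)$.

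Choose the final state uniformly in a closed ball $B'\subset B$ of positive radius, and solve backward. By Liouville's formula, the state at each time $t\le T$ has density at most $1/\operatorname{vol}(B')$. These states lie in a ball whose radius does not depend on $N$. The slab $|w\cdot h_i|<\epsilon|h_i|$ meets that ball in volume at most $C\epsilon$. Hence
$$\mathbb E\,O_\vartheta(\epsilon)\le C\epsilon,\tag{16}$$
with $C$ independent of $N$ and $\epsilon$.

The laws of these paths are supported in one compact subset of $C^1[0,T]$. Take a weak subsequential limit as $N\to\infty$. By the closure property, it is supported on responses ending in $B'$. The functional $\vartheta\mapsto O_\vartheta(\epsilon)$ is lower semicontinuous, so (16) holds for the limit law. By Fatou's lemma, almost every path under that law satisfies (15). ∎

**Lemma 11.** *A response satisfying (15) is the only response with its history and initial state.*

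*Proof.* Let $\vartheta$ be another such response. Put $\Delta=\vartheta-\vartheta^*$ and $D(t)=\max_{s\le t}|\Delta(s)|$. The two gates for input $i$ agree whenever $|w^*\cdot h_i|>|\Delta||h_i|$, and they do not affect the force when $h_i=0$. Therefore
$$|\ddot\Delta|\le C(|\Delta|+|\dot\Delta|)+C\sum_i\mathbf 1\big\{h_i\ne0,\ |w^*\cdot h_i|\le|\Delta||h_i|\big\}.$$
As long as $D(t)\le\epsilon/2$, the integral of the last sum over $[0,t]$ is at most $O_{\vartheta^*}(\epsilon)$. Gronwall's inequality then gives $|\dot\Delta|\le C\,O_{\vartheta^*}(\epsilon)$ on $[0,t]$.

It follows that $D$ needs time at least $\epsilon/(4C\,O_{\vartheta^*}(\epsilon))$ to increase from $\epsilon/4$ to $\epsilon/2$. By (15), this time is bounded below for infinitely many $\epsilon=2^{-k}$. If $D(T)>0$, all sufficiently small dyadic passages would take place in essentially disjoint subintervals of $[0,T]$. This is impossible, so $D(T)=0$. ∎

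### C.2 Proof of Theorem 3

Fix an open ball $B$ and a history in $\mathcal K$, and take $\vartheta^*$ from Lemma 10. We claim that there are a neighborhood $\mathcal U$ of the history and an open ball $B_0$ around the initial state of $\vartheta^*$ with the following property: every response to a history in $\mathcal U$ that starts in $B_0$ ends in $B$.

Otherwise, the closure property would give a response with the same history and initial state as $\vartheta^*$, but ending outside $B$. This contradicts Lemma 11.

Cover $\mathcal K$ by finitely many such neighborhoods. Do this for each ball $B$ in a finite cover of the unit sphere by open balls of radius $\eta/2$. We obtain a finite list of initial balls $B_0$ that is deterministic and independent of $m$.

The states $\sqrt m(\theta_j(0),\dot\theta_j(0))$ are independent samples from a fixed nondegenerate Gaussian law. Let $2r>0$ be the smallest probability of a listed ball. By Chernoff's bound, each listed ball contains at least $rm$ of these states with overwhelming probability.

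For any solution, the actual history lies in one of the chosen neighborhoods, and every $\sqrt m\,\theta_j$ is a response to it. Thus every ball $B$ of the cover contains at least $rm$ final states. A ball of the cover containing $\zeta$ lies within distance $\eta$ of $\zeta$, which proves the theorem. ∎

## Appendix D. Global optimality and neuron condensation

### D.1 Proof of Theorem 4

Assume $\delta\le1$, $T'\ge T+1$ and $\int_T^{T'}|\dot\Theta|\le\delta$. Every time in $[T,T']$ belongs to a subinterval of length $\sqrt\delta$. Since the acceleration is bounded,
$$\sup_{[T,T']}|\dot\Theta|\le C\sqrt\delta.\tag{17}$$

For a neuron $\vartheta=(a,w)$, put $G=-\ddot\vartheta-\gamma\dot\vartheta$. Equations (5) and (6), together with the chain rule of Appendix A, give
$$G\cdot\vartheta=2V_t(\vartheta),\qquad \frac d{dt}V_t(\vartheta)=G\cdot\dot\vartheta+R,\qquad |R|\le C_0|\dot\Theta||\vartheta|^2.\tag{18}$$
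Here $R=\sum_i\big[(\dot g_i\cdot a)\sigma(w\cdot h_i)+\chi_i(g_i\cdot a)(w\cdot\dot h_i)\big]$. The constants in (17) and (18) do not depend on $T$.

**The last two inequalities in (8).** Let $W(t)=\sum_jV_t(\theta_j)$. Summing the first identity in (18) gives
$$2W=|\dot\theta|^2-\frac d{dt}\langle\theta,\dot\theta\rangle-\gamma\langle\theta,\dot\theta\rangle.$$
By (17), the integral of $W$ over $[T,T+1]$ is $O(\sqrt\delta)$. By (5) and (7), $W$ varies by $O(\delta)$ on this interval. Thus $|W(T)|+|\dot\Theta(T)|\le\varepsilon$ once $\delta$ is small enough.

**A cone of growing neurons.** Define $\kappa_0>0$ by $\kappa_0^2+\gamma\kappa_0=\varepsilon/2$. Put
$$\beta(t)=\frac{4C_0}\gamma|\dot\Theta(t)|,\qquad \kappa(t)=\kappa_0-\int_T^t\beta.$$
Decrease $\delta$, independently of $T$, so that $\kappa\ge\kappa_0/2$ and $\beta\le\gamma^2$ on $[T,T']$. For a neuron $\vartheta$, set
$$v=\dot\vartheta-\kappa\vartheta,\qquad P=\frac12|v|^2+V_t(\vartheta)+\frac{\kappa^2+\gamma\kappa}2|\vartheta|^2.$$
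We have $\dot v=-(\gamma+\kappa)(v+\kappa\vartheta)-G+\beta\vartheta$. Substituting this and (18) gives
$$\dot P=2\kappa P-(\gamma+2\kappa)|v|^2+R+\beta\,\vartheta\cdot v-\beta\Big(\kappa+\frac\gamma2\Big)|\vartheta|^2.$$
The two terms of indefinite sign satisfy
$$R\le\frac{\gamma\beta}4|\vartheta|^2,\qquad \beta\,\vartheta\cdot v\le\gamma|v|^2+\frac{\beta^2}{4\gamma}|\vartheta|^2\le\gamma|v|^2+\frac{\gamma\beta}4|\vartheta|^2.$$
Hence $\dot P\le2\kappa P$. Since $P\ge V_t(\vartheta)\ge-C|\vartheta|^2$, every neuron with $P(T)<0$ satisfies
$$|\vartheta(T')|^2\ge c\,|P(T)|\,e^{\kappa_0(T'-T)}.\tag{19}$$

**The first inequality in (8).** Suppose that $\nu(T)>\lambda+\varepsilon$. By (7), some unit vector $\vartheta^\circ$ has $V_T(\vartheta^\circ)<-\varepsilon/2$. At time $T$, regard $P$ as a function of the state. At the unit state
$$\zeta=\frac{(\vartheta^\circ,\kappa_0\vartheta^\circ)}{\sqrt{1+\kappa_0^2}},$$
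it is at most $-2c_\varepsilon$, where $c_\varepsilon=\varepsilon/(8(1+\kappa_0^2))$.

On bounded sets, $P$ has a Lipschitz constant independent of $T$ and $m$. Thus $P\le-c_\varepsilon$ within a distance $\eta=\eta(\varepsilon)>0$ of $\zeta$. Since $P$ is homogeneous of degree two, Theorem 3 supplies at least $rm$ neurons with $P(T)\le-c_\varepsilon/m$, where $r=r(T,\eta)$. Summing (19) over them gives
$$|\theta(T')|^2\ge c\,c_\varepsilon\,r\,e^{\kappa_0(T'-T)}.$$
Choose $T'\ge T+1$ so that the right side exceeds $2E/\lambda$. This choice depends on neither $m$ nor the solution, and it contradicts the energy bound. ∎

### D.2 Proof of Theorem 5

Take $K$ and $\mathcal C$ from Theorem 2. Fix $\varepsilon\in(0,1)$ and take $\delta$ from Theorem 4. Set $T_0=1$, and let $T_{k+1}$ be the time $T'$ associated with $T=T_k$. With overwhelming probability, Theorem 4 applies to each of the first $\lceil K/\delta\rceil$ intervals $[T_k,T_{k+1}]$.

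Every solution has length at most $\delta$ on one of these intervals. Thus (8) holds at some time $T=T_k$.

Let $\tilde\theta$ be any network of finite width, with outputs $\tilde o$. Evaluating $g,o,\theta$ at time $T$, convexity of $\mathcal L$ together with (7) and (8) gives
$$\begin{aligned}\Phi(\tilde\theta)-\Phi(\theta(T))&\ge\langle g,\tilde o-o\rangle+\frac\lambda2\big(|\tilde\theta|^2-|\theta|^2\big)\\&=\sum_jV_T(\tilde\theta_j)-\sum_jV_T(\theta_j)\ \ge\ -\frac\varepsilon2|\tilde\theta|^2-\varepsilon.\end{aligned}$$
Use $\lambda|\tilde\theta|^2/2\le\Phi(\tilde\theta)$ and let $\Phi(\tilde\theta)$ tend to $\Phi^*$. Adding the kinetic energy, we obtain
$$\Phi^*\le\Phi(\theta_\infty)\le\mathcal E(T)\le\Phi^*+\varepsilon\,(2+\Phi^*/\lambda).$$

The finite set $\mathcal C$ depends on neither $m$ nor $\varepsilon$. We may therefore choose $\varepsilon$ at the outset so that $\mathcal C$ has no point in $(\Phi^*,\,\Phi^*+\varepsilon(2+\Phi^*/\lambda)]$. Since $\Phi(\theta_\infty)\in\mathcal C$, it follows that $\Phi(\theta_\infty)=\Phi^*$. ∎

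### D.3 Proof of Corollary 6

**Part (a).** Let $\theta$ and $\tilde\theta$ be global minimizers. For $s\in[0,1]$, the concatenated network $(\sqrt{1-s}\,\theta,\sqrt s\,\tilde\theta)$ interpolates their outputs and penalties linearly. By optimality, $\mathcal L$ is affine on the segment between their outputs. A differentiable convex function has constant gradient along such a segment. Hence $g$ and $q_*$ are the same for both minimizers.

Write $V_*$ for the corresponding potential. Adding a neuron $\sqrt s\,\vartheta$ changes $\Phi$ by $sV_*(\vartheta)+O(s^2)$. Thus $V_*\ge0$, which means $|q_*(w)|\le\lambda|w|$. Rescaling an existing neuron up or down similarly gives $V_*(\theta_j)=0$. Since
$$V_*(a,w)\ge\frac\lambda2(|a|-|w|)^2+|a|\big(\lambda|w|-|q_*(w)|\big),$$
every nonzero limiting neuron has $|a_j|=|w_j|$ and direction in $\mathcal D$.

On each closed cell, $q_*$ is linear. If distinct unit vectors $u,u'$ in one cell had $q_*(u)=q_*(u')=\pm\lambda$, then $|q_*(u+u')|=2\lambda>\lambda|u+u'|$, a contradiction. Each cell therefore contains at most one point of $\mathcal D$ for each sign.

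**Part (b).** We use the standard source-condition estimate (Burger and Osher, 2004). Put $A_j=|a_j||w_j|=|\theta_j|^2/2$ and $\hat w_j=w_j/|w_j|$, omitting zero neurons. Comparison with the balanced target network gives
$$\frac{|o-y|^2}n+\lambda\sum_jA_j\le\lambda\sum_k|c_k|=\lambda\langle\pi,y\rangle.$$
Also $\langle\pi,o\rangle\le\sum_jA_j|Q(\hat w_j)|$. Therefore
$$\sum_jA_j\big(1-|Q(\hat w_j)|\big)\le\langle\pi,y-o\rangle-\frac{|y-o|^2}{n\lambda}\le\frac{n\lambda|\pi|^2}4.$$
By compactness, $1-|Q|$ is bounded below outside any neighborhood of the target directions.

**The four-point example.** Here the inputs are $(t,1)$ with $t=-1,-\frac13,\frac13,1$, and the target is $0.2\,\sigma(t-\frac13)+0.2\,\sigma(-t-\frac13)$. Its directions are $(\pm3,-1)/\sqrt{10}$. Take
$$\pi=\big(\tfrac{\sqrt{10}}2,\,-2,\,-2,\,\tfrac{\sqrt{10}}2\big).$$
By symmetry it suffices to consider $u=(\cos\varphi,\sin\varphi)$ with $-90^\circ\le\varphi\le90^\circ$. Put $\varphi_0=\arctan\frac13$.

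The function $Q$ vanishes up to $-45^\circ$ and then increases to $1$ at $-\varphi_0$. The next three arcs end at $\varphi_0$, $45^\circ$ and $90^\circ$. On them, $Q(u)$ is the inner product of $u$ with
$$\big(\tfrac{\sqrt{10}}2-\tfrac23,\ \tfrac{\sqrt{10}}2-2\big),\qquad\big(\tfrac{\sqrt{10}}2,\ \tfrac{\sqrt{10}}2-4\big),\qquad\big(0,\ \sqrt{10}-4\big),$$
respectively. Each expression is strictly decreasing on its arc, and the final value is $\sqrt{10}-4>-1$. Hence $Q$ satisfies the hypothesis. ∎

### D.4 Proof of Corollary 7

By the Borel–Cantelli lemma, almost surely the following holds: for each rational $\varepsilon\in(0,1)$ and each integer $T\ge1$, the energy bound and the conclusion of Theorem 4 hold for all sufficiently large $m$.

The functions $g,h,o,|\theta|^2$ and $\int_0^t|\dot\Theta|$ are bounded and Lipschitz uniformly in $m$. They therefore have locally uniform subsequential limits. Given any limit of $(h,o,|\theta|^2)$, pass to a further subsequence along which all five converge. By Theorem 2 and (5), the limits have bounded variation, so they converge as $t\to\infty$.

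Fix $\varepsilon$ and its associated $\delta$. For all large integers $T$, the limiting length function increases by less than $\delta/2$ after time $T$. The hypothesis of Theorem 4 then holds for all large $m$ in the subsequence. Pass to the limit in (8), first in $m$, then in $T$, and finally in $\varepsilon$. The limiting potential is nonnegative, and
$$\langle g^\infty,o^\infty\rangle+\frac\lambda2M^\infty=0.$$

If a block $\tilde\theta$ maps each $h_i^\infty$ to $o_i^\infty$, summing this potential over its neurons gives
$$0\le\langle g^\infty,o^\infty\rangle+\frac\lambda2|\tilde\theta|^2=\frac\lambda2\big(|\tilde\theta|^2-M^\infty\big).$$
Hence $|\tilde\theta|^2\ge M^\infty$. ∎
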